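# Decompounding under local assumptions: a Laguerre factor in the minimax rate

Claude

*Autonomous unpublished manuscript*

We study estimation of the jump density of a compound Poisson law at a point $x$ when every assumption concerns a neighbourhood of $x$. There the jump density is $\beta$-Hölder and the density of the nonzero observations is bounded. The known variance formula for kernel decompounding suggests the mean squared error $n^{-2\beta/(2\beta+1)}$. We show that no estimator attains it, and we find the minimax risk up to constants. It exceeds the classical one by a power of a Laguerre polynomial, which is of size $\exp\{(c+o(1))\sqrt{\log n/\log\log n}\}$ with an explicit $c$. The loss persists when both densities are Hölder near $x$. It disappears for positive or bounded jumps, but no tail bound that permits unbounded jumps restores the classical rate.

*Keywords:* decompounding; kernel estimation; Laguerre polynomials; local smoothness; minimax rate

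## 1. Introduction

Suppose that $X=Y_1+\dots+Y_N$, where $N$ is Poisson with known mean $\lambda>0$, the $Y_j$ have an unknown density $f$, and all these variables are independent. We observe $n$ independent nonzero values $Z_1,\dots,Z_n$ of $X$. Their density is
$$g=\frac1{c_\lambda}\sum_{k\ge1}p_kf^{*k},\qquad p_k=\frac{\lambda^k}{k!},\qquad c_\lambda=e^\lambda-1 .$$
The task is to estimate $f(x)$ at a given point $x$.

Van Es, Gugushvili and Spreij [11] constructed an estimator with kernel $w$ and bandwidth $h$ whose variance is asymptotic to
$$\frac1{nh}\,\frac{c_\lambda^2}{\lambda^2}\,g(x)\int w^2 .\tag{1.1}$$
They concluded that it behaves much like an ordinary kernel estimator. An ordinary kernel estimator, however, is local: its rate at $x$ does not depend on what the density does elsewhere. Formula (1.1) looks local as well, although it was proved under smoothness conditions on the whole line. We therefore ask: *if $f$ is smooth near $x$ and $g$ is bounded, or even smooth, near $x$, can $f(x)$ be estimated at the usual rate?* The answer is no, and we determine the correct rate.

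Estimation of the jump distribution function goes back to Buchmann and Grübel [1]; see also Coca [2]. Coca [3] obtained adaptive density estimators over global Besov balls under weak tail conditions. The closest results to ours treat Lévy processes whose jump density is Hölder only near the point of interest. In the compound Poisson case, Kappus ([5], Theorem 3.5) obtains the classical rate under global integrability conditions on derivatives of the characteristic exponent, and the bound $n^{-2\beta/(2\beta+2)}$ without them. Trabs ([9], Proposition 2) assumes moments and a global bound on $yf(y)$. Nickl and Reiß ([7], Section 3.2) observed, in a Gamma plus Poisson example, that an atom of the Lévy measure translates singularities and destroys pseudo-locality. Our lower bound uses such translation, repeated a growing number of times so that $g$ stays bounded near $x$. We know of no earlier determination of the rate under local conditions on both $f$ and $g$.

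We need an estimator that can be analysed without any condition on the tails of $f$ or on its characteristic function. For a finite real signed measure $\sigma$, write $\|\sigma\|$ for the total variation norm and put
$$\|\sigma\|_{\rm int}=\sup\{|\sigma(J)|:J\text{ an interval}\},\qquad e^\sigma=\sum_{k\ge0}\frac{\sigma^{*k}}{k!}.$$
Here $\sigma^{*0}=\delta$ is the unit mass at zero, and integrable functions are identified with measures. The model reads $Q:=e^{\lambda f}=\delta+c_\lambda g$. Its empirical counterpart is $Q_n=\delta+c_\lambda G_n$, where $G_n$ is the empirical measure of the $Z_j$. For a probability density $\rho$, define a Newton step for the equation $e^\nu=Q_n$, and its residual, by
$$S(\rho)=\lambda\rho+e^{-\lambda\rho}*Q_n-\delta,\qquad \Delta(\rho)=\|e^{S(\rho)}-Q_n\|_{\rm int}.$$
Fix a sequence that is $L^1$-dense in the probability densities. Let $\hat\rho$ be its first member whose residual is within $1/n$ of the infimum over the sequence. With $w_h=h^{-1}w(\cdot/h)$, the estimator is
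$$\hat f_{nh}(x)=\lambda^{-1}\bigl(w_h*S(\hat\rho)\bigr)(x).\tag{1.2}$$
It combines a classical one-step correction with minimum distance fitting, which Neumann and Reiß [6] used for Lévy processes with a different distance. Unlike the estimator of [11], it inverts first and smooths afterwards. That order is mentioned in [11] as a suggestion of Hansen and Pitts.

Section 2 states the results, Section 3 explains the mechanism through an example, and Section 4 contains the proofs.

## 2. Asymptotic properties of the minimax risk

Fix $x\in\mathbb R$ and $r,\beta,L,B>0$. Let $l$ be the largest integer strictly below $\beta$, and put
$$U=(x-r,x+r),\qquad I_h=[x-h,x+h],\qquad \gamma=\frac{2\beta}{2\beta+1},\qquad a_0=|x|+2r+1 .$$
Unless indicated otherwise, constants $c,C>0$ depend only on these parameters, on $\lambda$ and on the kernel.

**Definition 2.1.** *The local Hölder norm of a function $u$ is*
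$$[u]_\beta=\sup_U|u|+\sup_{y\ne y'\in U}\frac{|u^{(l)}(y)-u^{(l)}(y')|}{|y-y'|^{\beta-l}} .$$
*The class $\mathcal F$ consists of all probability densities $f$ with $[f]_\beta\le L$ and $g\le B$ almost everywhere on $U$.*

**Definition 2.2.** *The minimax risk over $\mathcal C\subset\mathcal F$ is*
$$R_n(\mathcal C)=\inf_{T_n}\sup_{f\in\mathcal C}\mathrm E_f[(T_n-f(x))^2],$$
*where $T_n$ ranges over all estimators based on $Z_1,\dots,Z_n$.*

**Condition W.** *The kernel $w$ is continuously differentiable and vanishes outside $[-1,1]$. Moreover, $\int w=1$ and $\int u^jw(u)\,du=0$ for $1\le j\le l$.*

The rate involves the Laguerre polynomials $L_k$ evaluated at $-\lambda$. These values increase with $k$, and Perron's formula (Szegő [8], Theorem 8.22.3) gives
$$\Lambda_k:=L_k(-\lambda)=\sum_{j=0}^k\binom kjp_j\sim\frac{e^{-\lambda/2}}{2\sqrt\pi}\,\frac{e^{2\sqrt{\lambda k}}}{(\lambda k)^{1/4}},\qquad k\to\infty.\tag{2.1}$$

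The analysis of (1.2) rests on the following stability property.

**Lemma 2.1.** *If $\sigma\{0\}=0$ and $\|\sigma\|\le R$, then $\|\sigma\|_{\rm int}\le Ce^{2R}\|e^\sigma-\delta\|_{\rm int}$, where $C$ is an absolute constant.*

It leads to a risk bound in which $g$ is replaced by the finite measure
$$M_f=\sum_{k\ge1}\Lambda_kp_kf^{*k}.$$

**Proposition 2.1.** *Assume Condition W. For every probability density $f$ with $[f]_\beta\le L$, every $n\ge2$ and every $0<h<r$,*
$$\mathrm E_f[(\hat f_{nh}(x)-f(x))^2]\le C\Bigl(h^{2\beta}+\frac{M_f(I_h)}{nh^2}+\frac{(\log n)^2}{(nh)^2}\Bigr).$$

Thus an observation that reaches $x$ in $k$ jumps receives the weight $\Lambda_k$. The largest relevant number of jumps turns out to be
$$k_n=\min\{k:p_k\le n^{-1/(2\beta+1)}\}\sim\frac{\log n}{(2\beta+1)\log\log n}.$$
Our main result says that no estimator avoids these weights.

**Theorem 2.1.** *For every $\lambda>0$ and all large $n$,*
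$$c\,(\Lambda_{k_n}/n)^\gamma\le R_n(\mathcal F)\le C\,(\Lambda_{k_n}/n)^\gamma .$$
*Under Condition W, the upper bound is attained by (1.2) with $h=(\Lambda_{k_n}/n)^{1/(2\beta+1)}$. In particular,*
$$R_n(\mathcal F)=n^{-\gamma}\exp\Biggl\{\Bigl(\frac{4\beta\sqrt\lambda}{(2\beta+1)^{3/2}}+o(1)\Bigr)\sqrt{\frac{\log n}{\log\log n}}\Biggr\}.\tag{2.2}$$

Under the global conditions of [11], both $f$ and $g$ are Hölder. Requiring both properties locally does not remove the loss.

**Theorem 2.2.** *Suppose that $|x|>r$, and let $\mathcal S=\{f\in\mathcal F:[g]_\beta\le B\}$. For all large $n$,*
$$c\,k_n^{-2\gamma}(\Lambda_{k_n}/n)^\gamma\le R_n(\mathcal S)\le C\,(\Lambda_{k_n}/n)^\gamma .$$
*Hence (2.2) also holds for $\mathcal S$.*

We do not determine the exact power of $k_n$ for $\mathcal S$.

Next we ask what information on the size of the jumps restores the classical rate. Let $\mathcal F_+$ consist of the members of $\mathcal F$ that vanish on $(-\infty,0)$. For a nonincreasing $\Psi:[0,\infty)\to[0,1]$ with $\Psi(a_0+1)=1$, put
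$$\mathcal F_\Psi=\Bigl\{f\in\mathcal F:\int_{|y|>u}f(y)\,dy\le\Psi(u)\text{ for all }u\ge0\Bigr\}.$$

**Theorem 2.3.**

1. *If $U\subset(0,\infty)$, then $R_n(\mathcal F_+)\asymp n^{-\gamma}$.*
2. *If $\Psi$ vanishes somewhere, then $R_n(\mathcal F_\Psi)\asymp n^{-\gamma}$, with constants that may depend on $\Psi$.*
3. *If $\Psi$ is everywhere positive, then $n^\gamma R_n(\mathcal F_\Psi)\to\infty$.*

So decompounding is local for positive jumps, such as insurance claims, whatever their tails. For two-sided jumps even a Gaussian tail bound is insufficient.

The results of [11] concern a fixed density. The classical rate fails in that sense too.

**Theorem 2.4.** *Let $(T_n)$ be any estimators, and let $s_n\ge1$ satisfy $\log s_n=o(\sqrt{\log n/\log\log n})$. Then*
$$\limsup_{n\to\infty}\ s_n^{-1}n^\gamma\,\mathrm E_f[(T_n-f(x))^2]=\infty$$
*for all $f$ in a dense $G_\delta$ subset of $\mathcal F$, equipped with the $L^1$ metric.*

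## 3. An example and numerical aspects

The following first order calculation shows where $\Lambda_k$ comes from. It is not used in the proofs.

Let almost all the mass of $f$ lie in a very narrow spike at a distant point $a$. Add a bump of width of order $h$ and small mass at $b=x-Ka$. One jump from the bump and $j$ jumps from the spike produce a copy of the bump in $g$ at $b+ja$, with height proportional to $p_j$. The copy at $x$ has bounded height if the original has height about $1/p_K$. The mass constraint permits this as long as $h\ll p_K$.

Linearised decompounding convolves the data with $e^{-\lambda f}$, which gives the observations near $x-ja$ the weight $(-1)^jp_j$. There $g$ is larger than at $x$ by the factor $p_{K-j}/p_K$. The variance (1.1) is therefore multiplied by
$$\sum_{j=0}^Kp_j^2\,\frac{p_{K-j}}{p_K}=\Lambda_K .$$
Formula (1.1) accounts only for the term $j=0$.

For $\beta=2$ and $n=1000$, the quantities in Theorem 2.1 are as follows.

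| $\lambda$ | $0.3$ | $1$ | $3$ |
|---|---|---|---|
| $k_n$ | $2$ | $3$ | $8$ |
| $\Lambda_{k_n}$ (rounded) | $1.6$ | $5.7$ | $785$ |

These values are only indicative, because the constants in the theorem also depend on $\lambda$. The estimator (1.2) serves to establish the rate, and we make no claim that it is efficiently computable.

## 4. Proofs

We repeatedly use the inequality $\|\sigma*\kappa\|_{\rm int}\le\|\sigma\|_{\rm int}\|\kappa\|$.

**Proof of Lemma 2.1.** The proof combines a Wiener–Hopf splitting, the identity behind Panjer's recursion and the argument of Tauber's second theorem.

Let $\sigma_+$ and $\sigma_-$ be the restrictions of $\sigma$ to $(0,\infty)$ and $(-\infty,0)$, and put $\varepsilon=e^R\|e^\sigma-\delta\|_{\rm int}$. We have
$$e^{\sigma_+}-e^{-\sigma_-}=e^{-\sigma_-}*(e^\sigma-\delta).$$
The restriction of the left side to $(0,\infty)$ is $\kappa=e^{\sigma_+}-\delta$. Hence $\|\kappa\|_{\rm int}\le\varepsilon$.

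For $t>0$, let $\ell(t)=\int e^{-y/t}\sigma_+(dy)$. Then
$$|e^{\ell(t)}-1|=\Bigl|\int e^{-y/t}\kappa(dy)\Bigr|\le\varepsilon,$$
because on $(0,\infty)$ the integrand is an average of indicators of intervals. Since $\ell(t)$ is real and $|\ell(t)|\le R$, it follows that $|\ell(t)|\le e^R\varepsilon$.

Let $D$ denote multiplication of a measure by $y$. It is a derivation on the locally finite measures on $[0,\infty)$, so $D\kappa=e^{\sigma_+}*D\sigma_+$. Equivalently, $D\sigma_+=e^{-\sigma_+}*D\kappa$. Also,
$$|D\kappa((0,u])|=\Bigl|\int_0^u\kappa((v,u])\,dv\Bigr|\le u\varepsilon .$$
Thus $A(t):=D\sigma_+((0,t])$ satisfies $|A(t)|\le e^R\varepsilon t$.

The function $\zeta(v)=(1_{\{v\le1\}}-e^{-v})/v$, $v>0$, equals $\mu([v,\infty))$, where $\mu=\delta_1-\zeta'(u)\,du$ and the derivative is taken off $u=1$. The integral $\int_0^\infty u\,|\mu|(du)$ is finite. By Fubini's theorem,
$$\sigma_+((0,t])-\ell(t)=\int\frac yt\,\zeta\Bigl(\frac yt\Bigr)\sigma_+(dy)=\frac1t\int A(tu)\,\mu(du).$$
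Therefore $|\sigma_+((0,t])|\le Ce^R\varepsilon$ for all $t$. Reflection gives the same bound for $\sigma_-$, and the lemma follows. □

**Proof of Proposition 2.1.** *Step 1: linearisation.* The measures $S(\rho)$ have no atom at zero, and their total variation is at most $\lambda+e^{2\lambda}+1$. At the true density,
$$S(f)=\lambda f+\kappa,\qquad \kappa=e^{-\lambda f}*(Q_n-Q).$$
Because $Q*\kappa=Q_n-Q$,
$$e^{S(f)}-Q_n=Q*\kappa^{*2}*\sum_{j\ge0}\frac{\kappa^{*j}}{(j+2)!}.$$
Hence $\Delta(f)\le CW_n$, where $W_n=\|(G_n-g)^{*2}\|_{\rm int}$.

Since $\Delta$ is continuous in $L^1$, we have $\Delta(\hat\rho)\le\Delta(f)+1/n$, and so
$$\|e^{S(\hat\rho)}-e^{S(f)}\|_{\rm int}\le2\Delta(f)+1/n.$$
Convolving with $e^{-S(f)}$ and applying Lemma 2.1 gives
$$\|S(\hat\rho)-S(f)\|_{\rm int}\le C(W_n+1/n).\tag{4.1}$$

*Step 2: the remainder.* Write
$$(G_n-g)^{*2}=n^{-2}\sum_{i,j}(\delta_{Z_i}-g)*(\delta_{Z_j}-g).$$
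The terms with $i=j$ contribute at most $4/n$ to $W_n$. Let $(Z_i')$ be an independent copy of the sample, let $\mu_i=\delta_{Z_i}-\delta_{Z_i'}$, and let $\varepsilon_i$ be independent random signs. By Jensen's inequality and symmetry, the second moment of the remaining contribution is at most
$$n^{-4}\,\mathrm E\sup_J\Bigl|\sum_{i\ne j}\varepsilon_i\varepsilon_j(\mu_i*\mu_j)(J)\Bigr|^2 .$$

Condition on both samples. The measures involved have at most $4n^2$ atoms in total, so the supremum is a maximum over at most $Cn^4$ intervals. Each sum is a Rademacher chaos of order two with $L^2$ norm at most $3n$. By Bonami's inequality ([4], Section 3.2), its $L^q$ norm is at most $q-1$ times its $L^2$ norm for $q\ge2$. Taking $q=2+\log n$ gives
$$\mathrm EW_n^2\le C(\log n)^2/n^2.$$

Integration by parts shows that $|w_h*\sigma(x)|\le h^{-1}\|w'\|_1\|\sigma\|_{\rm int}$. By (4.1), replacing $S(\hat\rho)$ with $S(f)$ in (1.2) thus causes an error with second moment at most $C(\log n)^2/(nh)^2$.

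*Step 3: the linear term.* With $\psi(z)=(w_h*e^{-\lambda f})(x-z)$,
$$\lambda^{-1}w_h*S(f)(x)=w_h*f(x)+\frac{c_\lambda}{\lambda n}\sum_{i=1}^n\bigl(\psi(Z_i)-\mathrm E\psi(Z_i)\bigr).$$
Taylor's formula gives $|w_h*f(x)-f(x)|\le Ch^\beta$.

Put $t_j(z)=f^{*j}(I_h-z)\in[0,1]$, so that $|\psi|\le Ch^{-1}\sum_{j\ge0}p_jt_j$. Since $p_{j+i}\le p_jp_i$,
$$\Bigl(\sum_jp_jt_j\Bigr)^2\le2\sum_jp_jt_j\sum_{j'\ge j}p_{j'}\le2e^\lambda\sum_jp_j^2t_j .$$
Using $p_ip_j=\binom{i+j}jp_{i+j}$, we conclude that
$$c_\lambda\int\psi^2g\le\frac C{h^2}\sum_{i\ge1,\,j\ge0}p_ip_j^2f^{*(i+j)}(I_h)\le\frac C{h^2}M_f(I_h).$$
The three steps together prove the proposition. □

For the lower bounds, write $H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$ for finite positive measures. This quantity is continuous in total variation. It does not increase when one positive measure is added to both arguments. Convolving both arguments with a positive measure $\kappa$ multiplies it by at most $\|\kappa\|$.

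We use Le Cam's two-point bound (Tsybakov [10], Chapter 2) in the following form. If $f_0,f_1\in\mathcal C$ and $nH^2(e^{\lambda f_0},e^{\lambda f_1})\le C_0$, then for large $n$
$$R_n(\mathcal C)\ge c(C_0,\lambda)\,(f_1(x)-f_0(x))^2.\tag{4.2}$$

**Lemma 4.1.** *Let $\alpha$ be a finite positive measure, and let the functions $\eta,\rho$ satisfy $|\eta|\le\rho$ and $\int\rho\le\lambda$. Put $\xi=e^\alpha*\eta$, $q=e^\alpha*\rho$ and $P_i=e^\alpha*(e^{\rho+i\eta}-\delta)$ for $i=0,1$. Then, with the convention $0/0=0$,*
$$H^2(P_0,P_1)\le(1+4\lambda)e^{4\lambda}\int\xi^2/q .$$

**Proof.** We have $P_1-P_0=\xi*\int_0^1e^{\rho+s\eta}ds$ and $0\le\rho+s\eta\le2\rho$. Thus
$$|P_1-P_0|\le\sum_{j\ge0}\frac{2^j}{j!}|\xi|*\rho^{*j},\qquad P_0=\sum_{j\ge0}\frac{q*\rho^{*j}}{(j+1)!}.$$
The Cauchy–Schwarz inequality, applied to the sum and then to each convolution, gives
$$\frac{(P_1-P_0)^2}{P_0}\le\sum_{j\ge0}\frac{4^j(j+1)}{j!}\,\frac{\xi^2}q*\rho^{*j}.$$
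Now integrate and use $H^2(P_0,P_1)\le\int(P_1-P_0)^2/P_0$. □

Fix a smooth $\varphi:\mathbb R\to[0,1]$ with support in $(-1,1)$ and with $\varphi=1$ on $[-1/2,1/2]$.

**Lemma 4.2.** *Fix $0<\epsilon\le1$. Let the integer $K\ge1$ and the numbers $h>0$ and $0<t\le1$ depend on $n$ in such a way that*
$$Kh/p_K\to0,\qquad 2^Kh^\beta/t\to0.\tag{4.3}$$
*For large $n$ there are nonnegative functions $\nu_0,\nu_1$, each with integral $\lambda$, such that:*

(i) *$\nu_i(y)=(1+i)\,\epsilon h^\beta\varphi((y-x)/h)$ on $U$;*

(ii) *$H^2(e^{\nu_0},e^{\nu_1})\le Ch^{2\beta+1}/(t\Lambda_K)$;*

(iii) *$e^{\nu_i}-\delta\le Ct$ on $U$;*

(iv) *$\nu_i(y)=0$ for $|y|>(K+1)a_0$, and the mass of $\nu_i$ outside $[a_0,a_0+1]$ is at most $Ch/p_K$.*

*If also $|x|>r$ and $Kt\to0$, there is another such pair that satisfies* (i), (ii) *and*

(v) *$[e^{\nu_i}-\delta]_\beta\le C\epsilon$.*

*The constants $C$ do not depend on $\epsilon,K,h,t$.*

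**Proof.** Note that $h\to0$, because $p_K\le e^\lambda$.

*Step 1: a polynomial.* Define
$$d(z)=\sum_{j=0}^{2K}d_jz^j=\sum_{j=0}^K(-1)^jp_j(z-1)^{K+j}.$$
Then $d(1)=0$, $\sum_j|d_j|\le2^Ke^{2\lambda}$, and
$$V:=d_K=\sum_{j=0}^K\binom{K+j}jp_j\ge\Lambda_K\ge1 .$$
Let $m\le\lambda$ satisfy $K(\lambda-m)\to0$. Put $\pi_j=m^j/j!$, and define $\xi_j$ by $\sum_j\xi_jz^j=e^{mz}d(z)$.

For power series $F,G$ with coefficients $F_j,G_j$, set $\langle F,G\rangle=\sum_jF_jG_j/\pi_j$. Direct summation gives
$$\langle e^{mz}e^{u(z-1)},e^{mz}e^{v(z-1)}\rangle=e^{m+uv/m}.$$
Comparing coefficients in $u$ and $v$ shows that the series $e^{mz}(z-1)^j$ are orthogonal, with squared norms $e^m/\pi_j$. This is the classical orthogonality of the Charlier polynomials. For large $n$ we have $\pi_j\ge p_j/2$ for all $j\le2K$, and therefore
$$\sum_{j\ge0}\frac{\xi_j^2}{\pi_j}=e^m\sum_{j=0}^K\frac{p_j^2}{\pi_{K+j}}\le\frac{2e^\lambda V}{p_K}.\tag{4.4}$$

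*Step 2: the pair.* For $a\ge a_0$, put $b=x-Ka$ and
$$\eta(y)=\frac{\epsilon h^\beta}V\sum_{j=0}^{2K}d_j\,\varphi\Bigl(\frac{y-b-ja}h\Bigr),\qquad \sigma(y)=\frac t{p_K}\,\varphi\Bigl(\frac{y-b}{2h}\Bigr).$$
The bumps in $\eta$ have disjoint supports, and $\int\eta=0$. Moreover,
$$\|\eta\|_\infty=o(t),\qquad\|\eta\|_1=o(th),\qquad\|\sigma\|_1\le4th/p_K.\tag{4.5}$$

For the first pair take $a=a_0$, $\rho=|\eta|+\sigma$ and $m=\lambda-\int\rho$. Then $K(\lambda-m)\to0$. With $0<\tau\le1/K$, define
$$\nu_i=\alpha_\tau+\rho+i\eta,\qquad\alpha_\tau=\frac m\tau1_{[a,a+\tau]}.\tag{4.6}$$
Only the bump with index $K$ meets $U$, which gives (i). Property (iv) follows from the construction and (4.5).

*Step 3: proof of* (ii). Apply Lemma 4.1 with $\alpha=m\delta_a$. Then
$$\xi(y)=\frac{\epsilon h^\beta}V\sum_{j\ge0}\xi_j\,\varphi\Bigl(\frac{y-b-ja}h\Bigr).$$
On the support of the $j$th bump, $q\ge e^\alpha*\sigma\ge\pi_jt/p_K$. By (4.4),
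$$\int\frac{\xi^2}q\le\frac{2h^{2\beta+1}p_K}{tV^2}\sum_j\frac{\xi_j^2}{\pi_j}\le\frac{4e^\lambda h^{2\beta+1}}{t\Lambda_K}.$$
Now write $e^{\nu_i}=e^{\alpha_\tau}+e^{\alpha_\tau}*(e^{\rho+i\eta}-\delta)$. The first term does not depend on $i$. For fixed $n$, the second tends to $P_i$ in $L^1$ as $\tau\to0$. Hence (ii) holds for all sufficiently small $\tau$.

*Step 4: proof of* (iii). Put $u_i=|\eta|+i\eta$, so that $0\le u_i\le t$ for large $n$. Then
$$e^{\nu_i}-\delta=(e^{\alpha_\tau}-\delta)+e^{\alpha_\tau}*(e^\sigma-\delta)+e^{\alpha_\tau+\sigma}*(e^{u_i}-\delta).$$
The first term is supported in $[a,\infty)$ and so vanishes on $U$. The third is at most $e^\lambda t$, because $e^u-\delta\le u*e^u$ for $u\ge0$.

For the second term, note that $\sigma$ is supported to the left of $b+2h<0$. If $j<K$, then $\alpha_\tau^{*j}*(e^\sigma-\delta)$ is supported to the left of $x-a+2h+1<x-r$. On $U$ the second term is therefore at most
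$$e^\lambda\frac t{p_K}\sum_{j\ge K}p_j\le e^{2\lambda}t .$$

*Step 5: the pair satisfying* (v). We add a component near $x-a$ which, after one jump from the spike, levels the observation density around $x$. Put
$$r'=\min\{r,(|x|-r)/3\},\qquad\zeta(y)=\varphi((y-x)/r'),\qquad m=\lambda-\frac{4t}\lambda\int\zeta .$$
Again $K(\lambda-m)\to0$. Let $v$ be the restriction to $U$ of $e^{m\delta_a}*(|\eta|+\sigma)$. This function is smooth, is supported in $I_{2h}$ and does not depend on $a\ge a_0$. For large $n$ it satisfies $0\le v\le2t$. Take
$$\rho=|\eta|+\sigma+m^{-1}(s\zeta-v)(\cdot+a),$$
with $s$ determined by $\int\rho=\lambda-m$. By (4.5), $s=4t(1+o(1))$, so the added component is nonnegative. It vanishes on $U$. Define $\nu_i$ by (4.6). Then (i) holds, and Step 3 gives (ii) for every $a\ge a_0$ and all sufficiently small $\tau$.

Write $\rho_i=\rho+i\eta$ and consider
$$e^{m\delta_a}*(e^{\rho_i}-\delta)=\sum_{j\ge1}\frac1{j!}\,e^{m\delta_a}*\rho_i^{*j}.\tag{4.7}$$
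On $U$, the term $j=1$ equals
$$s\zeta(y)+i\,\epsilon h^\beta\,\frac{\xi_K}V\,\varphi\Bigl(\frac{y-x}h\Bigr).$$
By (4.4), $\xi_K^2\le2e^\lambda V$. The local Hölder norm of this term is thus at most $C(t+\epsilon)$, and $t\le\epsilon$ for large $n$.

Now fix $n$ and let $a\to\infty$. The $j$th term is supported in $[jx-jr',jx+jr']+a\mathbb Z$. For $j\ge2$ we have $j(|x|-r')>|x|+r$, so this set misses $U$ once $a$ is large. The $C^{l+1}$ norm of the $j$th term is at most $e^\lambda\lambda^{j-1}\|\rho_i\|_{C^{l+1}}/j!$, and $\|\rho_i\|_{C^{l+1}}$ does not depend on $a$. By dominated convergence, we can choose $a$ so that the terms with $j\ge2$ have total local Hölder norm at most $\epsilon$.

Finally, $e^{\rho_i}-\delta$ has bounded derivatives of all orders. Hence $e^{\alpha_\tau}*(e^{\rho_i}-\delta)$ converges to (4.7) in $C^{l+1}$ as $\tau\to0$. Since $e^{\alpha_\tau}-\delta$ vanishes on $U$, (v) holds for small $\tau$. □

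**Proof of Theorem 2.1.** Let $h=(\Lambda_{k_n}/n)^{1/(2\beta+1)}$, so that $p_{k_n}\le h$. By (2.1), the ratio of consecutive terms of the sequence $(\Lambda_kp_k)$ tends to zero. For $f\in\mathcal F$ and large $n$, it follows that
$$M_f(I_h)\le\Lambda_{k_n}c_\lambda\int_{I_h}g+\sum_{k>k_n}\Lambda_kp_k\le C\Lambda_{k_n}h .$$
Proposition 2.1 now gives the upper bound, its last term being $o(1/(nh))$.

For the lower bound take
$$K=k_n-\lceil\sqrt{k_n}\rceil,\qquad t=\epsilon,\qquad h=(t\Lambda_K/n)^{1/(2\beta+1)}.\tag{4.8}$$
By (2.1), $\Lambda_K\asymp\Lambda_{k_n}$. Since $n^{-1/(2\beta+1)}<p_{k_n-1}$,
$$\frac h{p_K}\le\Lambda_K\frac{p_{k_n-1}}{p_K}\le Ce^{2\sqrt{\lambda k_n}}\Bigl(\frac\lambda K\Bigr)^{\sqrt{k_n}-1}=o(1/K).$$
Also, $2^K$ and $\Lambda_K$ are $n^{o(1)}$. Hence (4.3) holds.

By (i) and (iii) of Lemma 4.2, the densities $f_i=\nu_i/\lambda$ belong to $\mathcal F$ if $\epsilon$ is a small enough constant. By (ii), $nH^2(e^{\nu_0},e^{\nu_1})\le C$. Thus (4.2) gives
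$$R_n(\mathcal F)\ge ch^{2\beta}\ge c(\Lambda_{k_n}/n)^\gamma.$$
Formula (2.2) follows from (2.1) and Stirling's formula. □

**Proof of Theorem 2.2.** The upper bound holds because $\mathcal S\subset\mathcal F$. For the lower bound, use (4.8) with $t=K^{-2}$ in place of $t=\epsilon$. The verification of (4.3) is unchanged, and $Kt\to0$. By (i) and (v), the second pair in Lemma 4.2 yields members of $\mathcal S$ when $\epsilon$ is small. Then (ii) and (4.2) give $R_n(\mathcal S)\ge c(K^{-2}\Lambda_K/n)^\gamma$. □

**Proof of Theorem 2.3.** *Upper bounds in parts 1 and 2.* By Proposition 2.1 with $h=n^{-1/(2\beta+1)}$, it suffices to prove that $M_f(I_h)\le Ch$ for $h<r/2$, uniformly over the class.

In both cases there is a $T\ge|x|+r$, depending only on the class, such that $Y_1+\dots+Y_k\in I_h$ almost surely implies $\max_{j\le k}|Y_j|\le T$. On this event the jumps can be ordered so that all partial sums lie in $[-T,T]$. Indeed, append a remaining jump whose product with the current sum is nonpositive, as long as there is one. After that, the partial sums move monotonically to the total.

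Cover $[-T,T]$ by $D=\lceil4T/r\rceil$ intervals of length at most $r/2$. One of them contains at least $k/D$ of the $k$ partial sums. Subtracting the first of these from the last, we find $j$ jumps, with $k/D-1\le j\le k-1$, whose sum has modulus at most $r/2$.

Take a union bound over the possible index sets, and condition on the jumps in the set. The sum of the other $k-j$ jumps must lie in a subinterval of $U$ of length $2h$, where its density is at most $c_\lambda B/p_{k-j}$. Since $p_k\binom kj=p_jp_{k-j}$,
$$p_kf^{*k}(I_h)\le2hc_\lambda B\sum_{j\ge k/D-1}p_j .$$
Consequently, by (2.1),
$$M_f(I_h)\le2hc_\lambda B\sum_{j\ge0}p_j\sum_{k\le D(j+1)}\Lambda_k\le Ch .$$

*Lower bounds in parts 1 and 2.* Let $\nu_0=\epsilon\varphi((\cdot-x)/r)+m1_{[a_0,a_0+1]}$, with $m$ chosen so that $\int\nu_0=\lambda$. Let $\chi$ be smooth and supported in $[-1,1]$, with $\chi(0)=1$ and $\int\chi=0$. Put $h=n^{-1/(2\beta+1)}$ and $\nu_1=\nu_0+\epsilon h^\beta\chi((\cdot-x)/h)$.

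As in Step 4 of Lemma 4.2, $e^{\nu_i}-\delta\le2\epsilon e^\lambda$ on $U$. Thus both densities $\nu_i/\lambda$ lie in the class for small $\epsilon$ and large $n$. Lemma 4.1 with $\alpha=0$ and $\rho=\nu_0$ gives $H^2(e^{\nu_0},e^{\nu_1})\le C/n$, and (4.2) applies.

*Part 3.* Fix $K$, and take $t$ and $h$ as in (4.8). Then (4.3) holds. Since $\Psi((K+1)a_0)>0$ and $h\to0$, property (iv) shows that the first pair of Lemma 4.2 yields members of $\mathcal F_\Psi$ for large $n$. Hence
$$\liminf_{n\to\infty} n^\gamma R_n(\mathcal F_\Psi)\ge c\Lambda_K^\gamma,$$
with $c$ independent of $K$. Let $K\to\infty$. □

**Proof of Theorem 2.4.** We first show that every $L^1$-neighbourhood $\mathcal O$ in $\mathcal F$ of any $f^*\in\mathcal F$ satisfies
$$s_n^{-1}n^\gamma R_n(\mathcal O)\to\infty.\tag{4.9}$$

For small $\theta>0$ with $1/\theta\ge L$, let
$$f^\circ=(1-\theta)\min(f^*,1/\theta),\qquad \omega=1-\int f^\circ.$$
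Then $\omega\ge\theta$, and $\omega\to0$ as $\theta\to0$. Take $0<\lambda'<\lambda\theta$, and a function $0\le u\le\lambda'$ that vanishes on $U$ and has integral $\lambda\omega-\lambda'$. Let $\nu_0',\nu_1'$ be the pair from the proof of Theorem 2.1, constructed with intensity $\lambda'$. Define probability densities by
$$\lambda f_i=\lambda f^\circ+u+\nu_i'.$$

We have
$$\begin{aligned}e^{\lambda f_i}-\delta={}&(e^{\lambda f^\circ}-\delta)+(e^{\nu_i'}-\delta)\\&+(e^{\lambda f^\circ}-\delta)*(e^{\nu_i'}-\delta)+e^{\lambda f^\circ+\nu_i'}*(e^u-\delta).\end{aligned}$$
On $U$ the four terms are at most $(1-\theta)c_\lambda B$, $C(\lambda')\epsilon$, $C\lambda'/\theta$ and $C\lambda'$, respectively. In addition, $[f_i]_\beta\le(1-\theta)L+C\epsilon$ and $\|f_i-f^*\|_1\le2\omega$. Choosing $\theta$, $\lambda'$ and $\epsilon$ small, in that order, puts both densities in $\mathcal O$ for large $n$.

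Since $H^2(e^{\lambda f_0},e^{\lambda f_1})\le e^\lambda H^2(e^{\nu_0'},e^{\nu_1'})$, inequality (4.2) yields
$$R_n(\mathcal O)\ge n^{-\gamma}\exp\bigl(c'\sqrt{\log n/\log\log n}\bigr)$$
for some $c'=c'(\mathcal O)>0$ and all large $n$. This proves (4.9).

The map $f\mapsto g$ is continuous in $L^1$. Together with the Arzelà–Ascoli theorem, this shows that $\mathcal F$ is closed in $L^1$ and that $f\mapsto f(x)$ is continuous on $\mathcal F$. The risk of $T_n$ is the supremum of the risks under truncated losses, each of which is continuous in $f$. It is therefore lower semicontinuous, and the sets
$$E_j=\{f\in\mathcal F:\mathrm E_f[(T_n-f(x))^2]\le js_nn^{-\gamma}\text{ for all }n\ge j\}$$
are closed. By (4.9) they have empty interior. By Baire's theorem the complement of their union is a dense $G_\delta$ set, and on it the limit superior in the theorem is infinite. □
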